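# The Exact Exponent for Clustering Curves by Shape under Heteroscedastic Gaussian Errors

Claude

*Autonomous unpublished manuscript*

We determine how accurately a large number of noisy curves can be grouped by shape. Each curve has its own unknown level, amplitude, variance function and autocorrelation, and the cluster shapes are separated in Pearson correlation. We find the local minimax misclustering rate, with the exact constant in the exponent, and the sharp threshold for recovering every label. The exponent is the value of a variational problem in the time-frequency plane. It is attained by a polynomial-time procedure that is not given the smoothness, the error distributions or the number of clusters. We assume an equispaced design, Sobolev shapes of integer order, a bounded number of clusters of comparable size, and short-memory Gaussian errors whose standard deviation is Lipschitz and comparable to the amplitude. For $N$ curves and $m$ time points, the exponent must diverge no faster than $\min(N,\sqrt m)$, and mild growth conditions link $N$ and $m$.

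**Key words and phrases:** clustering by shape, exact recovery, heteroscedastic regression, misclustering exponent, modulation, Pinsker filter, Sobolev class.

## 1 Introduction

This paper asks how different two shapes must be before noisy curves with these shapes can be sorted correctly. Serban and Wasserman (2005) cluster curves by truncating the Fourier expansion of each curve and grouping the normalized coefficients. Serban (2008) lets every curve have its own variance function and selects the truncation by the modulation method of Beran and Dümbgen (1998). The theory in that paper concerns the estimation of one curve. The misclustering rate is studied by simulation, and correlated errors are left open.

We treat the misclustering rate directly. Under the assumptions of Section 2, its local minimax value is
$$\frac1N\sum_{i=1}^N\exp\{-(1+o(1))\Gamma_i/8\},$$
where $\Gamma_i$ is explicit (Theorems 1 and 2). The variance functions do not enter through a single average noise level. With very many curves, $\Gamma_i$ is governed by the maximum of the variance function of curve $i$. With few curves, it is governed by the integral of that function against harmonic means of the variance functions within the clusters. In between, the filter that attains it varies with both time and frequency.

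The sharp threshold for exact recovery follows (Corollary 1). We also show that smoothing each curve by unbiased risk estimation can erase the labels at separations polynomially larger than this threshold (Proposition 2). Our procedure therefore pools the curves first and modulates afterwards.

The closest earlier results concern Gaussian mixtures with unrestricted means. For isotropic noise, Ndaoud (2022) found the exact exponent for two symmetric components, and X. Chen and Yang (2021) found the exact recovery threshold for several components. J. Chen and Yang (2026) obtained the exponent for unequal sizes and a growing number of components. Abbe, Fan and Wang (2022) analyze spectral methods under heteroscedastic noise, and Huang and Gu (2025) treat covariances that depend on the cluster. Qing (2026) allows individual amplitudes and gives sufficient conditions for exact recovery up to constants. These results do not give the exponent when the means are smooth and the covariance changes from one observation to the next.

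For curves, Vogt and Linton (2020) prove consistency of a multiscale method under general errors. In supervised classification, Gadat, Gerchinovitz and Marteau (2020) give rates over Sobolev classes, and Carroll, Delaigle and Hall (2013) show that bandwidths suited to estimation are unsuitable. Exact constants over Sobolev classes go back to Pinsker (1980) and Efromovich and Pinsker (1996) for estimation, and to Ermakov (1990) for testing.

Several of our tools have precedents. Leave-one-out refinement with label matching is from Gao, Ma, Zhang and Zhou (2017). Priors built on short subintervals appear in Golubev and Nussbaum (1990). A weighted centering of two competing means appears in the lower bound of J. Chen and Yang (2026). Wu and Zhao (2007) estimate long-run variances from differences of block sums.

## 2 Model

We observe
$$Y_{ij}=a_i+b_i\{s_{z_i}(t_j)+\sigma_i(t_j)\epsilon_{ij}\},\qquad t_j=\frac{j-1/2}{m},\quad i\le N,\ j\le m. \tag{1}$$
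The levels $a_i\in\mathbb R$ and amplitudes $b_i>0$ are arbitrary, and $z_i\in\{1,\dots,K\}$ is the label of curve $i$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2[0,1]$ norm of a function or the operator norm of a matrix.

Fix integers $\beta\ge1$ and $\bar K\ge2$, and constants $c>0$ and $C_0\ge c+\pi^\beta$. We make four assumptions.

**(A1)** The shapes satisfy $\int s_k=0$, $\|s_k\|=1$ and $\|s_k^{(\beta)}\|\le C_0$. For $k\ne k'$,
$$\|(s_k-s_{k'})^{(\beta)}\|\le c,\qquad \|s_k-s_{k'}\|\ge\rho .$$
The last condition says that the Pearson correlation of two shapes is at most $1-\rho^2/2$.

**(A2)** Each $\sigma_i$ takes values in $[1/C_0,C_0]$ and is $C_0$-Lipschitz. The sequences $(\epsilon_{ij})_j$ are independent across $i$, centered, stationary and Gaussian. Their autocovariances satisfy
$$\sum_uR_i(u)=1,\qquad \sum_u|u||R_i(u)|\le C_0,\qquad \inf_x\sum_uR_i(u)\cos(ux)\ge 1/C_0 .$$
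The first condition is a normalization that makes $\sigma_i^2(t)$ the local long-run variance. Independent standard normal errors are a special case.

**(A3)** We have $2\le K\le\bar K$, and each cluster has at least $N/C_0$ members.

**(A4)** With
$$r^2=m\rho^2,\qquad \Omega=(c/\rho)^{1/\beta},\qquad \bar h=\frac{\Omega}{Nr^2},\qquad \gamma=\frac{r^2}{1+\bar h},$$
we have $\gamma\to\infty$, $\gamma\le\min(N,\sqrt m)$, $\log N\le\sqrt m$ and $\log\log m\le N$.

Here $\Omega$ is the highest frequency scale at which a difference of size $\rho$ can lie, and $\gamma$ will be the order of the exponent. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\beta,c,C_0,\bar K$. Terms $o(1)$ are uniform over the curves and over the parameters allowed by (A1)–(A3).

As in Serban (2008), the misclustering rate $\eta$ of a partition is one minus its Rand index. This is the fraction of the $\binom N2$ pairs of curves that are wrongly joined or wrongly separated.

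## 3 The Misclustering Exponent

For positive continuous functions $\sigma$ and $h$ on $[0,1]$, let
$$\mathcal J(f)=\int_0^1\!\!\int_0^\infty\frac{f(t,\omega)^2}{\sigma^2(t)\{f(t,\omega)+h(t)\}}\,d\omega\,dt,$$
$$\Psi(\sigma,h)=\inf\Big\{\mathcal J(f):\ \iint f\ge1,\ \iint\omega^{2\beta}f\le1\Big\}, \tag{2}$$
where $f\ge0$ is bounded and compactly supported. Define
$$Q_k(t)=\sum_{j:z_j=k}\sigma_j^{-2}(t),\qquad H_{kk'}=\frac1{Q_k}+\frac1{Q_{k'}},\qquad h_{kk'}=\frac{\Omega H_{kk'}}{\pi r^2}.$$
The exponent of curve $i$ is
$$\Gamma_i=r^2\min_{k\ne k'}\Psi(\sigma_i,h_{kk'}). \tag{3}$$

In (2), $f$ describes how the energy of $s_k-s_{k'}$ is spread over time $t$ and frequency $\Omega\omega$. The function $h$ is the noise left after pooling, so $f/(f+h)$ is the share of this energy that can be learned from the other curves.

**Proposition 1** *For $0\le\lambda\le1/\max\sigma^2$ and $\bar\omega>0$, let*
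$$g(t,\omega)=1-\sqrt{1-\lambda\sigma^2(t)\{1-(\omega/\bar\omega)^{2\beta}\}_+}\,. \tag{4}$$
*Suppose that $\sigma$ is as in (A2) and that $h\asymp\bar h$. Then*
$$\Psi(\sigma,h)=\max_{\lambda,\bar\omega}\Big\{\lambda(1-\bar\omega^{-2\beta})-\iint\frac{h\,g^2}{\sigma^2}\Big\}. \tag{5}$$
*At a maximizer, $\bar\omega>1$ and $\lambda\asymp\Psi\asymp1/(1+\bar h)$. Moreover,*
$$\Psi\sim\frac1{\max\sigma^2}\ \text{ as }\bar h\to0,\qquad \Psi\sim\frac{E_\beta}{\int\sigma^2h}\ \text{ as }\bar h\to\infty,\qquad E_\beta=\frac{2(2\beta+1)}{(4\beta+1)^{1+1/(2\beta)}}.$$

In particular, $\Gamma_i\asymp\gamma$ for every $i$. At times where $\lambda\sigma^2(t)=1$, the filter (4) is Pinsker's filter $\{1-(\omega/\bar\omega)^\beta\}_+$. At times where $\lambda\sigma^2(t)$ is small, it is nearly proportional to Ermakov's weights $\{1-(\omega/\bar\omega)^{2\beta}\}_+$.

The next result shows that no method improves on (3). Fix labels $z$, functions $\sigma_i$ and autocovariances $R_i$. Let $\mathcal N(\delta_0)$ consist of the models (1) with these $R_i$, any levels and amplitudes, any shapes satisfying (A1), labels that differ from $z$ in at most $\delta_0N$ places, and noise functions $x_i\sigma_i$ for constants $|x_i-1|\le\delta_0$.

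**Theorem 1** *Assume (A2)–(A4), fix $\delta_0\in(0,1)$, and let $\mathcal R=\sum_i\exp\{-(1+\delta_0)\Gamma_i/8\}$. Eventually,*
$$\inf_{\hat z}\ \sup_{\mathcal N(\delta_0)}\mathbb E\,\eta\ \ge\ \mathcal R/N .$$
*If $\mathcal R\ge1$, then also $\sup_{\hat z}\inf_{\mathcal N(\delta_0)}\mathbb P(\eta=0)\to0$.*

All proofs are in the Appendix. The next three sections construct a procedure that attains this bound. It uses only $\bar K$ and a slowly growing integer $L$ with
$$L\to\infty,\qquad L\le\log m,\qquad L^5\le\gamma. \tag{6}$$

## 4 Transformation and Variance Estimation

Let $B=\lceil m^{1/3}\rceil$ and $n=\lfloor m/(2B)\rfloor$. Cut the first $2nB$ observations of curve $i$ into $n$ segments of length $2B$. Let $U_i\in\mathbb R^n$ contain the segment sums divided by $\sqrt{2B}$. Define $U_i^\circ$ in the same way, after changing the sign of the second half of each segment. The vector $U_i^\circ$ has almost no signal, and its noise has almost the same law as that of $U_i$.

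With $\bar U_i$ the average entry of $U_i$, put
$$X_i=\kappa_i(U_i-\bar U_i\mathbf 1),\qquad X_i^\circ=\kappa_iU_i^\circ,\qquad \kappa_i^{-2}=\frac1m\Big|\,|U_i-\bar U_i\mathbf 1|^2-|U_i^\circ|^2\Big| .$$
These vectors do not depend on $a_i$ or $b_i$.

For $\ell\le L$, let $I_\ell=[(\ell-1)/L,\ell/L]$. *Window* $\ell$ consists of the coordinates $p$ with $(\ell-1)/L<p/n\le\ell/L$. The variance estimate $\hat\sigma_{i\ell}^2$ is the mean square of $X_i^\circ$ over window $\ell$. Let $\bar\Pi$ be the projection that replaces each entry of a vector by its window average.

Let $\nabla$ denote differencing. On a set of consecutive coordinates, the *basis of order $\beta'$* is an orthonormal eigenbasis of the quadratic form $|\nabla^{\beta'}x|^2$. It is listed by increasing eigenvalue and begins with the constant vector. Order one gives the discrete cosine basis.

## 5 Preliminary Clustering

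The steps in this section and the next are carried out once for each $i$. Let $X$ and $X^\circ$ be the matrices with rows $X_j$ and $X_j^\circ$, $j\ne i$. For a projection $\Pi$ of rank $d$, define
$$G(\Pi)=X\Pi X^T-X^\circ\Pi X^{\circ T},\qquad e_d=N+\sqrt{Nd}.$$

For each dyadic $d\le n$, let $\Pi_d$ project on the first $d$ cosine vectors of $\mathbb R^n$. Keep the positive eigenvalues among the $\bar K+1$ largest of $G(\Pi_d)$, set the others to zero, and let $F_d$ be the square root of the resulting matrix.

For $2\le K'\le\bar K$, choose $K'$ rows of $F_d$ as centers so as to minimize the sum of squared distances from the rows to their nearest centers. This gives $K'$ classes. Let $N_{\min}$ be the smallest class size and $\hat r$ the smallest distance between centers. We *accept* $(K',d)$ if
$$N_{\min}\hat r^2\ge Le_d .$$
Take the largest accepted $K'$ and, for it, the largest accepted $d$. We retain the corresponding labels $\tilde z_j$ and the corresponding $\hat r$.

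## 6 Modulation

On window $\ell$, average the vectors $X_j$ of class $k$ with weights proportional to $\hat\sigma_{j\ell}^{-2}$. This defines a pooled curve $\hat\theta_k\in\mathbb R^n$. The same weights applied to the $X_j^\circ$ define $\hat\theta_k^\circ$. For a pair of classes $k,k'$, put
$$\hat D=\hat\theta_k-\hat\theta_{k'},\qquad \hat M=(\hat\theta_k+\hat\theta_{k'})/2,$$
and define $\hat D^\circ$ and $\hat M^\circ$ likewise.

A *tiling* is given by an order $\beta'\le L$ and a dyadic $d\le n/L^2$. For $\ell,q\le L$, let $\Pi_{\ell q}$ project on the vectors numbered $(q-1)d+1,\dots,qd$ in the basis of order $\beta'$ on window $\ell$. A *modulator* is a matrix
$$W=\sum_{\ell,q}w_{\ell q}\Pi_{\ell q},\qquad 0\le w_{\ell q}\le L^{1/2}/\hat r^2. \tag{7}$$
Write $v=W\hat D$, and let $v_\ell$ be its restriction to window $\ell$. The estimated signal and penalized variance are
$$\hat S(W)=\langle\hat D,W\hat D\rangle-\langle\hat D^\circ,W\hat D^\circ\rangle,$$
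$$\hat V(W)=\sum_\ell\hat\sigma_{i\ell}^2|v_\ell|^2+L^{1/2}\hat\sigma_{i1}^2\Big\{\frac{\langle\mathbf 1,v\rangle^2}{n}+\frac{\langle\bar\Pi\hat M,v\rangle^2}{m}\Big\}.$$
The penalty makes $v$ insensitive to errors in the level and amplitude of curve $i$.

We minimize $\hat V(W)$ over all tilings and modulators subject to $\hat S(W)=1$. For each tiling this is a convex quadratic program. Ties are broken by a fixed rule applied to the set of minimizers. Curve $i$ prefers class $k$ to class $k'$ if
$$T=\langle X_i-\hat M,W\hat D\rangle+\langle\hat M^\circ,W\hat D^\circ\rangle>0 .$$
It is assigned to the class that it prefers to all others. Its final label is that of the preliminary class from the run $i=1$ that overlaps this class most. If a step has no solution, the label is arbitrary. For fixed $\bar K$, the procedure runs in polynomial time.

**Theorem 2** *Under (A1)–(A4) and (6), this procedure satisfies*
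$$\mathbb E\,\eta\le\frac1N\sum_{i=1}^Ne^{-(1-o(1))\Gamma_i/8},\qquad \mathbb P(\eta>0)\le\sum_{i=1}^Ne^{-(1-o(1))\Gamma_i/8}.$$

For small $\delta_0$, the assumptions hold throughout $\mathcal N(\delta_0)$ with $2C_0$ in place of $C_0$. By (2), each $\Gamma_i$ changes there by a factor $1+O(\delta_0)$. Theorems 1 and 2 therefore match as $\delta_0$ decreases to zero sufficiently slowly.

## 7 Exact Recovery

Each $\Gamma_i$ increases continuously from $0$ to $\infty$ as a function of $\rho$. Let $\rho_*$ be the solution of
$$\sum_{i=1}^Ne^{-\Gamma_i/8}=1 .$$

**Corollary 1** *Assume (A2) and (A3), and let $N,m\to\infty$ with $\log N=o(\sqrt m)$ and $\log\log m\le N$. Take $L=\lfloor\log\log\min(N,m)\rfloor$ and fix $\delta\in(0,1)$.*

1. *If (A1) holds with $\rho=(1+\delta)\rho_*$, the procedure finds the true partition with probability tending to one.*
2. *If $\rho=(1-\delta)\rho_*$, then for every method the worst-case probability over $\mathcal N(\delta)$ of finding the true partition tends to zero.*

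*Furthermore,*
$$\rho_*^2\asymp\frac{\log N}{m}+\Big(\frac{\log N}{Nm^2}\Big)^{2\beta/(4\beta+1)}. \tag{8}$$

To illustrate, suppose that the clusters have equal sizes and that all $\sigma_i$ equal $\sigma$. Proposition 1 gives
$$\rho_*^2\sim\frac{8\max\sigma^2\,\log N}{m}\qquad\text{or}\qquad \rho_*^2\sim\Big(\frac{16Kc^{1/\beta}\log N\int\sigma^4}{\pi E_\beta Nm^2}\Big)^{2\beta/(4\beta+1)},$$
according as $N\log N$ is much larger or much smaller than $(m/\log N)^{1/(2\beta)}$. Neither limit involves $\int\sigma^2$, the quantity that governs estimation.

The following result shows what can be lost by smoothing the curves one at a time.

**Proposition 2** *Let $K=2$, $a_i=0$, $b_i=1$ and $\sigma_i\equiv1$, with independent errors and $\log N=o(m^{1/(2\beta+1)})$. Truncate the cosine expansion of each curve at the minimizer of Stein's unbiased risk estimate, computed with the true variance. For some $c_1>0$ there are shapes satisfying (A1) with $\rho^2=c_1m^{-2\beta/(2\beta+1)}$ for which the joint law of the truncated curves is within $o(1)$, in total variation, of a law that does not depend on the labels.*

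When $N$ is at most a power of $m$, this separation exceeds (8) by a power of $m$.

## 8 Discussion

Heteroscedasticity plays two roles in clustering by shape. The variance functions within a cluster determine how well its shape can be learned at each time. The variance function of the curve being assigned determines how useful that knowledge is. Formula (3) combines the two. Not knowing the smoothness, the variance functions or the autocorrelations costs nothing in the leading term of the exponent. In particular, short-memory Gaussian errors need not be tested for autocorrelation before clustering.

Our results determine the exponent but not the factor in front of it, and they do not cover bounded $\gamma$. They also exclude non-Gaussian errors, long memory, and nearly flat curves, whose amplitude is much smaller than their noise. We have not studied the procedure numerically.

## Appendix

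We use three standard facts.

**(F1)** If $A$ is symmetric and $\xi$ is standard normal, then $|\xi^TA\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 6.2.1).

**(F2)** For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

**(F3)** On $[0,1]$, $\|f'\|\le C(\|f\|+\|f\|^{1-1/\beta}\|f^{(\beta)}\|^{1/\beta})$. This is the Gagliardo–Nirenberg inequality.

Since $r^2\ge\gamma\to\infty$, we have $\Omega\le C\sqrt m$. Then $\gamma\le\sqrt m$ gives $r^2\le C\sqrt m$. Hence $\rho\to0$ and
$$m^{1/(4\beta)}/C\le\Omega\le C\sqrt m,\qquad 1+\sqrt{\Omega/N}\le2r^2/\sqrt\gamma. \tag{9}$$
We write $\varphi_q(t)=\sqrt2\cos(q\pi t)$.

### Proof of Proposition 1

The functional $\mathcal J$ is convex, and $f=2\cdot1\{\omega\le1\}$ satisfies both constraints strictly. A convex program with a finite value and a strictly feasible point has no duality gap, and its dual maximum is attained (Luenberger, 1969, Section 8.6). With $y=\sigma^2(t)(\lambda-\mu\omega^{2\beta})$, this gives
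$$\Psi=\max_{\lambda,\mu\ge0}\Big\{\lambda-\mu+\iint\sigma^{-2}\inf_{x\ge0}\Big(\frac{x^2}{x+h}-yx\Big)\Big\}.$$
The infimum passes inside the integral by monotone convergence. It equals $-h(1-\sqrt{1-y_+})^2$ for $y\le1$, and $-\infty$ for $y>1$. A positive dual value thus requires $0<\mu<\lambda\le1/\max\sigma^2$. With $\bar\omega^{2\beta}=\lambda/\mu$, it is then the expression in (5).

Note that $y_+/2\le g\le y_+$. Taking $\bar\omega=2$ and $\lambda$ a small multiple of $1/(1+\bar h)$ shows that $\Psi\ge1/\{C(1+\bar h)\}>0$, which proves (5). At a maximizer, $\bar\omega>1$ and $0<\Psi\le\lambda-\bar h\lambda^2/C$. Hence $\Psi\le\lambda\le C/(1+\bar h)$.

If $\bar h\to0$, use $\Psi\le1/\max\sigma^2$ for the upper bound. For the lower bound take $\lambda=1/\max\sigma^2$ and $\bar\omega=\bar h^{-1/2}$.

If $\bar h\to\infty$, only $\lambda=O(1/\bar h)$ matters, so $g=(1+o(1))y_+/2$. The objective becomes
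$$\lambda(1-\bar\omega^{-2\beta})-(1+o(1))\frac{2\beta^2\lambda^2\bar\omega}{(2\beta+1)(4\beta+1)}\int\sigma^2h .$$
Maximizing over $\lambda$ and then over $\bar\omega$ gives $\bar\omega^{2\beta}=4\beta+1$ and the stated constant. ∎

### Proof of Theorem 1

Let $\delta>0$ be a sufficiently small constant, depending on $\delta_0$. Constants $C_\delta$ may depend on $\delta$, while constants $C$ do not.

**Step 1: a group of similar curves.** The functions allowed in (A2) have a finite $\delta$-net in the supremum norm. Group the curves by their nearest net point and by the minimizing pair in (3). Some group $S_0$ contributes at least $\mathcal R/C_\delta$ to $\mathcal R$. Call its pair $(1,2)$, let $\sigma$ be the noise function of one member, and put $H=H_{12}$, $h=h_{12}$ and $\Gamma=r^2\Psi(\sigma,h)$. Then $\Gamma_i=(1+O(\delta))\Gamma$ on $S_0$.

Choose $S\subset S_0$ of size $\min(|S_0|,\lfloor\delta^3N\rfloor)$. For any fixed $C$ and small enough $\delta$,
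$$p:=e^{-(1+C\delta)\Gamma/8}\quad\text{satisfies}\quad |S|p/\mathcal R\to\infty. \tag{10}$$
We give the curves in $S$ independent uniform labels in $\{1,2\}$. The other labels remain fixed and known.

**Step 2: a prior on the shapes.** Divide $[0,1]$ into $\lceil1/\delta\rceil$ nearly equal intervals with endpoints in $m^{-1}\mathbb Z$. On each of them, $\sigma_j$, $Q_k$ and $h$ vary by a factor $1+O(\delta)$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes near all endpoints and satisfies $\int_I\chi^2\ge(1-\delta)|I|$ on each interval $I$. Its first $\beta$ derivatives can be bounded by $C_\delta$.

On each $I$, consider the functions $\sqrt{2/(m|I|)}\cos(2\pi qt/|I|)$, $q\ge1$, and the corresponding sines. List all of them as $\psi_\nu$. Let $t^\nu$ be the midpoint of the supporting interval, and let $\Omega\omega_\nu=2\pi q/|I|$. We use only $\omega_\nu\le C_\delta$. Since $\Omega=o(m)$, the sampled vectors $(\psi_\nu(t_j))_j$ are then orthonormal. The pairs $(t^\nu,\omega_\nu)$ have asymptotic density $\Omega/\pi$ on rectangles whose base is one of the intervals. Put
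$$\Delta_0=\sum_\nu u_\nu\psi_\nu,\qquad \Delta=\chi\Delta_0 .$$
We choose the coefficients so that, outside an event of probability at most $e^{-N\gamma/C_\delta}$,
$$(1+2\delta)\rho^2\le\|\Delta\|^2\le2\rho^2,\qquad \|\Delta^{(\beta)}\|^2\le(1-\delta)c^2,\qquad \langle\Delta,1\rangle^2+\langle\Delta,\varphi_1\rangle^2\le\delta\rho^2. \tag{11}$$
By Proposition 1, there is $h_\delta>0$ such that $\Psi\ge(1-\delta)/\max\sigma^2$ whenever $\bar h<h_\delta$.

*Case A: $\bar h<h_\delta$.* Use one function $\psi_\nu$, with frequency of order $\sqrt\Omega$, on an interval where $\sigma$ attains its maximum. Give it the nonrandom coefficient $u_\nu=r\sqrt{1+4\delta}$. Then $\|\Delta^{(\beta)}\|\le C_\delta\rho\,\Omega^{\beta/2}\to0$. The other parts of (11) follow by integrating the oscillating terms by parts.

*Case B: $\bar h\ge h_\delta$.* Take a feasible function in (2) with mass one and $\mathcal J\le(1+\delta)\Psi$. Remove its part on $\omega>1/\delta$, which has mass at most $\delta^2$. Average the rest over the rectangles $I\times[q\delta,(q+1)\delta)$, and call the result $\bar f$. By Jensen's inequality, $\mathcal J(\bar f)\le(1+C\delta)\Psi$. By Minkowski's inequality, $\iint\omega^{2\beta}\bar f\le(1+\delta)^{2\beta}$.

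With $x=1+5\delta$, let $f(t,\omega)=x^2\bar f(t,x\omega)$. This step function is bounded by $C_\delta$, vanishes for $\omega>C_\delta$, and satisfies
$$1+4\delta\le\iint f\le1+5\delta,\qquad \iint\omega^{2\beta}f\le1-2\delta,\qquad \Psi\le\mathcal J(f)\le(1+C\delta)\Psi .$$
Let the $u_\nu$ be independent $N(0,v_\nu)$, where $v_\nu=\pi r^2f(t^\nu,\omega_\nu)/\Omega$. Then
$$\mathbb E\|\Delta_0\|^2=\rho^2\Big(\iint f+o(1)\Big),\qquad \mathbb E\|\Delta_0^{(\beta)}\|^2=c^2\Big(\iint\omega^{2\beta}f+o(1)\Big),$$
with derivatives taken within the intervals. The variance of $\Delta_0(t)$ is constant on each interval, so $\mathbb E\|\Delta\|^2\ge(1-\delta)\mathbb E\|\Delta_0\|^2$. Leibniz's rule gives $\|\Delta^{(\beta)}\|\le\|\Delta_0^{(\beta)}\|+C_\delta\Omega^{\beta-1}\|\Delta_0\|$.

The Gaussian quadratic forms $\|\Delta\|^2/\rho^2$, $\|\Delta_0\|^2/\rho^2$, $\|\Delta_0^{(\beta)}\|^2/c^2$ and $(\langle\Delta,1\rangle^2+\langle\Delta,\varphi_1\rangle^2)/\rho^2$ have bounded traces and eigenvalues at most $C_\delta/\Omega$. The last has rank at most two. By (F1), (11) fails with probability at most $e^{-\Omega/C_\delta}$. This suffices because $\Omega=N\bar hr^2\ge h_\delta N\gamma$.

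In both cases, let $\alpha_1$ be the step function equal on each interval to the midpoint value of $Q_2/(Q_1+Q_2)$, and let $\alpha_2=\alpha_1-1$. Generate $Y_{ij}=\tilde s_{z_i}(t_j)+\sigma_i(t_j)\epsilon_{ij}$, where
$$\tilde s_k=\varphi_1+\alpha_k\Delta\quad(k=1,2),\qquad \tilde s_k=\varphi_1+\sqrt\rho\,\varphi_k\quad(k\ge3).$$
These functions are smooth, since $\Delta$ vanishes near the jumps of $\alpha_k$. Let $s_k$ be $\tilde s_k$ centered and normalized. On (11), this is model (1) with $b_i=1+O(\rho)$ and noise functions $\sigma_i/b_i$.

Up to $O(\rho^2)$, the difference $s_1-s_2$ is the projection of $\Delta$ orthogonal to $1$ and $\varphi_1$. Hence $\|s_1-s_2\|\ge\rho$. The other distances are of order $\sqrt\rho$. Also $\|s_k^{(\beta)}-\tilde s_k^{(\beta)}\|=O(\rho)$ and $|\alpha_k|\le1$, so the smoothness conditions of (A1) hold. Thus the model lies in $\mathcal N(\delta_0)$ whenever (11) holds.

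**Step 3: reduction to a means model.** Let $\Phi$ have columns $(\chi\psi_\nu(t_j))_j$, and let $\mathbf C_j$ be the noise covariance matrix of curve $j$. We claim that
$$\Phi^T\mathbf C_j^{-1}\Phi\preceq(1+C\delta)\operatorname{diag}\{\sigma_j^{-2}(t^\nu)\}. \tag{12}$$
For a coefficient vector $y$, let $x$ be $\Phi y$ divided entrywise by the sampled $\sigma_j$, and extend $x$ by zeros. Then $|\nabla x|\le C_\delta(\Omega/m)|y|$. If $\mathbf R$ is the Toeplitz matrix of $R_j$, (A2) gives $|\mathbf Rx-x|\le C_0|\nabla x|$ and $\|\mathbf R^{-1}\|\le C_0$. Therefore $x^T\mathbf R^{-1}x=|x|^2+o(|y|^2)$. Since $0\le\chi\le1$, (12) follows.

If $V$ is diagonal and $\Phi^T\mathbf C_j^{-1}\Phi\preceq V^{-1}$, then $\mathbf C_j\succeq\Phi V\Phi^T$. A curve with label 1 or 2 can then be simulated from a normal vector with means $\alpha_{z_j}(t^\nu)u_\nu$ and covariance $V$: apply $\Phi$, then add $\varphi_1$ and independent noise. It is enough to prove the lower bound when these vectors are observed. For all $j\in S$ we may take $V^{-1}=(1+C\delta)\operatorname{diag}\{\sigma^{-2}(t^\nu)\}$.

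The curves outside $S$ yield, for each $\nu$, one normal observation of $u_\nu$. Its precision is at most
$$(1+C\delta)(\alpha_1^2Q_1+\alpha_2^2Q_2)(t^\nu)=(1+C\delta)/H(t^\nu),$$
and we increase it to this value. Finally, rescale each coordinate, including $u_\nu$, so that the curves in $S$ give
$$Z_{j\nu}=\alpha_{z_j}(t^\nu)u_\nu+\xi_{j\nu},\qquad \xi_{j\nu}\ \text{independent }N(0,1).$$

Given the observations outside $S$, the $u_\nu$ are independent with laws $N(\mu_\nu,\tau_\nu)$. In Case A, $\tau_\nu=0$ and $|\mu|^2=(1+O(\delta))\Gamma$. In Case B, the $\mu_\nu$ are independent $N(0,q_\nu)$, where, with $\sigma$ and $H$ evaluated at $t^\nu$,
$$q_\nu=(1+O(\delta))\frac{v_\nu^2}{\sigma^2(v_\nu+H)},\qquad \tau_\nu\asymp\frac{v_\nu H}{v_\nu+H}.$$
Since $H\asymp1/N$,
$$\sum_\nu q_\nu=(1+O(\delta))r^2\mathcal J(f),\qquad q_\nu\le\frac{C_\delta}{N},\qquad \tau_\nu\le\frac CN,\qquad \tau_\nu^2\le\frac{Cq_\nu}{N}. \tag{13}$$
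In both cases, $|\mu|^2=(1+O(\delta))\Gamma$ with probability tending to one.

**Step 4: switching one label.** Fix the labels, $i\in S$, and a coordinate $\nu$, whose index we drop. Let $\alpha=(\alpha_{z_j}(t^\nu))_{j\in S}$. Switching label $i$ gives a vector $\alpha'$ with $\alpha_i'=\alpha_i+\varsigma$, where $\varsigma=\pm1$ does not depend on $\nu$. Given $\mu$, the vector $Z$ is $N(\mu\alpha,I+\tau\alpha\alpha^T)$. Put
$$y=Z-\mu\alpha,\qquad y'=Z-\mu\alpha',\qquad w=\frac{\tau}{1+\tau|\alpha|^2},\qquad w'=\frac{\tau}{1+\tau|\alpha'|^2}.$$
The switch changes the log-likelihood of this coordinate by $\varsigma\mu\xi_i-\mu^2/2+\varrho$, where
$$\varrho=\varsigma\mu\alpha_i(u-\mu)+\frac12\Big\{w'(\alpha'^Ty')^2-w(\alpha^Ty)^2-\log\frac{1+\tau|\alpha'|^2}{1+\tau|\alpha|^2}\Big\}.$$

In Case A, $\varrho=0$. In Case B, the first term has mean zero and variance at most $\tau q$. The three terms in braces, without their signs, have means
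$$\tau|\alpha'|^2+O(\tau^2|S|+\tau q),\qquad \tau|\alpha|^2,\qquad \tau(|\alpha'|^2-|\alpha|^2)+O(\tau^2|S|).$$
Moreover, $|w-w'|\le\tau^2$, and the centered normal variables $\alpha^Ty$ and $\alpha'^Ty'-\alpha^Ty$ have variances $O(|S|)$ and $O(1)$. So the mean and the variance of $\varrho$ are both $O(\tau^2|S|+\tau q)$. By (13), this is $O(\delta^3q)$.

The $\varrho_\nu$ are independent Gaussian quadratic forms plus constants. Their sum therefore has mean $O(\delta^3\Gamma)$, squared Frobenius norm $O(\delta^3\Gamma)$ and operator norm $o(1)$. By (F1), the event $E_i=\{|\sum_\nu\varrho_\nu|>\delta\Gamma\}$ has probability at most $2e^{-\Gamma}=o(p)$.

Let $A_i=\{\varsigma\langle\mu,\xi_i\rangle>|\mu|^2/2+\delta\Gamma\}$. Given $\mu$ and the labels, these events are independent. When $|\mu|^2=(1+O(\delta))\Gamma$, each has probability at least $p$, for a suitable $C$ in (10). On $A_i\setminus E_i$, switching label $i$ strictly increases the likelihood.

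It follows that every test of $z_i=1$ has Bayes error at least $p/2$, even if all other labels are known. For each $j\notin S$ with $z_j=1$, the indicator that a partition joins $i$ and $j$ is such a test. The Bayes risk is therefore at least $|S|p/(CN)$. The prior probability that (11) fails is $o(\mathcal R/N)$, because $\mathcal R/N\ge e^{-C\gamma}$. The first claim now follows from (10).

If $\mathcal R\ge1$, then $|S|p\to\infty$. With probability tending to one, at least $|S|p/2$ of the $A_i$ occur. By Markov's inequality, fewer than $|S|p/2$ of the $E_i$ occur, also with probability tending to one. The true labeling then fails to maximize the posterior. The posterior mode maximizes the probability of exact recovery, so the second claim follows. ∎

### Proof of Theorem 2

We may take $a_j=0$ and $b_j=1$. Write $U_j=\theta_{z_j}+\xi_j$ and $U_j^\circ=\theta_{z_j}^\circ+\xi_j^\circ$ for the decompositions into mean and noise. For $k\ne k'$, let
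$$D=\theta_k-\theta_{k'},\qquad M=\frac{\theta_k+\theta_{k'}}2,\qquad r_0=\min_{k\ne k'}|D|,\qquad \Sigma_j=\operatorname{diag}\{\sigma_j^2(p/n)\}_{p\le n}.$$
The proof uses four lemmas.

**Lemma 1** *For large $m$:*

*(a) $|D|^2\ge(1-o(1))r^2$, $\ n^{2\beta}|\nabla^\beta D|^2\le\Omega^{2\beta}r^2$, and $n|\nabla D|\le C\Omega|D|$.*

*(b) $|\langle\mathbf 1,D\rangle|\le\sqrt n|D|/L$, $\ |\langle M,D\rangle|\le\sqrt m|D|/L$, and $|M-\bar\Pi M|\le C\sqrt m/L$.*

*(c) $\big||\theta_k|^2-m\big|\le\sqrt m$, $\ |\langle\mathbf 1,\theta_k\rangle|\le\sqrt n$, and $|\theta_k^\circ|\le1$.*

*(d) The covariance of $(\xi_j,\xi_j^\circ)$ is within $C/B$ of $\operatorname{diag}(\Sigma_j,\Sigma_j)$ in operator norm.*

**Proof of Lemma 1:** Let $\tau=2B/m\le1/n$ and $\Delta=s_k-s_{k'}$. By (F3), $\|s_k'\|\le C$ and $\|\Delta'\|\le C\Omega\|\Delta\|$.

Let $x$ be the vector of normalized segment sums of a function $f$. A difference of $f$ of order $\beta$ and step $\tau$ equals $\tau^\beta$ times an average of $f^{(\beta)}$ against a B-spline. The integer translates of a cardinal B-spline sum to one, so Jensen's inequality gives
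$$|\nabla^\beta x|^2\le m\tau^{2\beta}\|f^{(\beta)}\|^2. \tag{14}$$
The same holds with $1$ in place of $\beta$.

Let $\tilde f$ equal $x_p/\sqrt{2B}$ on $((p-1)\tau,p\tau]$ and zero beyond $n\tau$. Inner products of the vectors $x$ are $m$ times those of the functions $\tilde f$. On $[0,n\tau]$, the $L_2$ distance from $f$ to $\tilde f$ is at most $\tau\|f'\|$. On the remaining interval, $\int f^2\le\tau(\|f\|^2+2\|f\|\|f'\|)$. Thus $\|\Delta-\tilde\Delta\|\le Cm^{-1/12}\|\Delta\|$ by (9), while $\|\tilde s_k-s_k\|^2$, $\|\tilde s_k\|^2-1$ and $\int\tilde s_k$ are $O(\tau)$.

These bounds and (14) give (a) and the first two claims of (c). They also give the first two claims of (b), because $\Delta$ is orthogonal to $1$ and to $s_k+s_{k'}$. The remaining claims follow from $|M-\bar\Pi M|\le C(n/L)|\nabla M|$ and $|\theta_k^\circ|^2\le B\tau\|s_k'\|^2$.

For (d), consider the sums of $(\epsilon_{jl})_l$ over blocks of length $B$, divided by $\sqrt B$. Their covariance matrix differs from the identity by a symmetric matrix whose absolute row sums are at most $2\sum_u|u||R_j(u)|/B$. Replacing $\sigma_j$ by $\sigma_j(p/n)$ on segment $p$ changes the covariance by $O(1/n)$ in operator norm. Passing to normalized sums and differences of adjacent blocks is an orthogonal transformation. ∎

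Fix $i$, and let $\Theta$ have rows $\theta_{z_j}$, $j\ne i$. Note that
$$X_j=\theta_{z_j}+y_j+\kappa_j\xi_j,\qquad y_j=(\kappa_j-1)\theta_{z_j}-\kappa_j\bar U_j\mathbf 1 .$$
For each projection $\Pi$ used by the procedure, let $P$ project on the span of $\Pi\mathbf 1,\Pi\theta_1,\dots,\Pi\theta_K$. Then $P\mathbf 1=\Pi\mathbf 1$ and $P\theta_k=\Pi\theta_k$.

**Lemma 2** *There is an event $\mathcal E_i$, with $\mathbb P(\mathcal E_i^c)\le\exp(-\max_j\Gamma_j)$, on which:*

*(a) $|\kappa_j-1|\le C/L$ and $|\hat\sigma_{j\ell}^2-\sigma_j^2(t)|\le C/L$ for all $j$, $\ell$ and $t\in I_\ell$.*

*(b) $\sqrt m|\kappa_i-1|+\sqrt n|\bar U_i|\le C\sqrt\gamma$.*

*(c) For each such $\Pi$, with rank $d$ and $\Lambda=\operatorname{diag}\{\kappa_j^2\operatorname{tr}(\Pi\Sigma_j)\}_{j\ne i}$,*
$$\|(X-\Theta)P\|\le C\sqrt N,\qquad \|X(\Pi-P)X^T-\Lambda\|\le Ce_d,\qquad \|G(\Pi)-XPX^T\|\le Ce_d .$$

**Proof of Lemma 2:** Let $C_1$ be a large constant, and put
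$$\zeta_j=m^{-1/2}\big||U_j|^2-n\bar U_j^2-|U_j^\circ|^2-m\big|+\sqrt n|\bar U_j| .$$
By Lemma 1(c,d), (F1) and $n\le B^2$, we have $\mathbb P(\zeta_j>C\sqrt x)\le Ce^{-x}$ for $1\le x\le n$. Hence $\max_j\zeta_j\le C\sqrt n$ except with probability $CNe^{-n}$. In that case $\sqrt m|\kappa_j-1|+|y_j|\le C\zeta_j$, which gives the first part of (a). Taking $x=C_1\gamma$ gives (b). The variables $\min(\zeta_j,C\sqrt n)$ are independent and sub-Gaussian, so $\sum_j|y_j|^2\le CN$ outside a further event of probability $e^{-C_1N}$.

By (F1) and Lemma 1(c,d), the second part of (a) fails with additional probability at most $2NLe^{-n/(CL^3)}$.

Let $\Xi$ and $\Xi^\circ$ be the noise matrices. For a unit vector $x\in\mathbb R^{N-1}$, the Gaussian vector $\Pi\Xi^Tx$ has covariance of rank at most $d$ and norm at most $C$. Apply (F1) over a $1/4$-net of the unit sphere with at most $9^N$ points. Since $d/B\le\sqrt d$, Lemma 1(d) yields
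$$\|\Xi\Pi\Xi^T-\operatorname{diag}\{\operatorname{tr}(\Pi\Sigma_j)\}\|\le Ce_d$$
except with probability $e^{-C_1N}$. The same argument applies to $\Xi^\circ$, and with $P$ in place of $\Pi$ it gives $\|\Xi P\|\le C\sqrt N$. There are at most $C(\log m)^4\le Ce^{4N}$ projections, so these bounds hold for all of them together.

The first two claims of (c) follow, since $X(\Pi-P)=\operatorname{diag}(\kappa_j)\,\Xi(\Pi-P)$. Because $|\theta_k^\circ|\le1$ and $\|\Xi^\circ\Pi\|\le C\sqrt{N+d}$, we also have $\|X^\circ\Pi X^{\circ T}-\Lambda\|\le Ce_d$. This gives the third claim. By (A4) and $\Gamma_j\asymp\gamma$, the exceptional probabilities sum to at most the stated bound when $C_1$ is large. ∎

**Lemma 3** *On $\mathcal E_i$, the preliminary step returns $K$ classes and $\hat r\asymp r_0$. After relabeling,*
$$\sum_{j\ne i}|\theta_{\tilde z_j}-\theta_{z_j}|^2\le CNr_0^2/L .$$
*In particular, at most $CN/L$ preliminary labels are wrong.*

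**Proof of Lemma 3:** Take $\Pi=\Pi_d$ and $A=XP$. This matrix has rank at most $\bar K+1$, so Weyl's inequality gives $\|F_d^2-AA^T\|\le Ce_d$. By (F2), $\|F_d-(AA^T)^{1/2}\|\le C\sqrt{e_d}$. The rows of $(AA^T)^{1/2}$ are the images of the rows of $A$ under a linear isometry defined on the range of $P$. Let $\vartheta_k$ be the image of $P\theta_k$. All ranks are bounded, so Lemma 2(c) shows that the rows $F_{d,j}$ satisfy
$$\sum_j|F_{d,j}-\vartheta_{z_j}|^2\le Ce_d,\qquad |\vartheta_k-\vartheta_{k'}|=|\Pi_dD| .$$

Let $K'\ge K$. Including among the centers the row nearest to each $\vartheta_k$ gives a cost of at most $Ce_d$. The optimal centers $\hat\vartheta$ therefore satisfy $\sum_j|\hat\vartheta_{\tilde z_j}-\vartheta_{z_j}|^2\le Ce_d$. By (A3), there is a map $\iota$ with
$$|\hat\vartheta_{\iota(k)}-\vartheta_k|^2\le Ce_d/N,\qquad \sum_j|\hat\vartheta_{\tilde z_j}-\hat\vartheta_{\iota(z_j)}|^2\le Ce_d. \tag{15}$$
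Thus $\tilde z_j\ne\iota(z_j)$ for at most $Ce_d/\hat r^2$ curves.

If $(K',d)$ is accepted, this number is less than $N_{\min}$. Then $\iota$ is onto, so $K'=K$ and we may take $\iota$ to be the identity. Acceptance also gives $e_d/N\le\hat r^2/L$. The distances between centers are therefore $(1+o(1))|\Pi_dD|$, and
$$\sum_j|\Pi_d(\theta_{\tilde z_j}-\theta_{z_j})|^2\le CN\hat r^2/L. \tag{16}$$

The eigenvalues of $|\nabla x|^2$ are $4\sin^2\{\pi q/(2n)\}\ge4q^2/n^2$, for $0\le q<n$. By Lemma 1(a), there is a dyadic $d_*\asymp\Omega$ such that $|\Pi_dD|\ge|D|/2$ for all $d\ge d_*$ and all pairs. By (9), $d_*\le n$ and $e_{d_*}/N\le Cr^2/\sqrt\gamma$. At $(K,d_*)$, (15) then shows that $\iota$ is a bijection, that $\hat r\ge r/3$, and that $o(N)$ labels are wrong. Hence $N_{\min}\hat r^2/e_{d_*}\ge\sqrt\gamma/C>L$, and this pair is accepted.

The selected pair thus has $K'=K$ and $d\ge d_*$. The lemma follows from (16). ∎

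We record three consequences, valid on $\mathcal E_i$ for every tiling. Let $P_{\ell q}$ correspond to $\Pi_{\ell q}$, and put $\varepsilon_d=1+\sqrt{d/N}$.

Each pooling weight is at most $C/N$, so each weight vector has norm at most $C/\sqrt N$. By Lemma 2(c), the matrix $X-\Theta$ contributes at most $C$ to each $|P_{\ell q}(\hat\theta_k-\theta_k)|$. Jensen's inequality and Lemma 3 bound the contribution of wrong labels. Thus
$$\sum_{\ell,q}|P_{\ell q}(\hat\theta_k-\theta_k)|^2\le CL^2+\frac CN\sum_j|\theta_{\tilde z_j}-\theta_{z_j}|^2\le Cr_0^2/L. \tag{17}$$

Next, evaluate the other two bounds of Lemma 2(c) at the weight vectors. For $x\in\{\hat D,\hat M\}$ and $t\in I_\ell$,
$$\begin{aligned}\langle x,\Pi_{\ell q}\hat D\rangle-\langle x^\circ,\Pi_{\ell q}\hat D^\circ\rangle&=\langle x,P_{\ell q}\hat D\rangle+O(\varepsilon_d),\\ |\Pi_{\ell q}\hat D|^2&=|P_{\ell q}\hat D|^2+(1+o(1))\,d\,H_{kk'}(t)+O(\varepsilon_d).\end{aligned} \tag{18}$$
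The second line also uses Lemmas 2(a) and 3, by which the sum of $\hat\sigma_{j\ell}^{-2}$ over class $k$ is $(1+o(1))Q_k(t)$.

Finally, the range of $P_{\ell1}$ contains the indicator of window $\ell$. So (17) and Lemma 1(b) give
$$|\bar\Pi(\hat D-D)|\le Cr_0/\sqrt L,\qquad |\bar\Pi\hat M-M|\le C\sqrt{m/L}. \tag{19}$$

**Lemma 4** *On $\mathcal E_i$, the program of Section 6 is feasible for every pair of classes, and its minimum is at most $(1+o(1))/\Gamma_i$.*

**Proof of Lemma 4:** Let $h=h_{kk'}$ and $\Psi=\Psi(\sigma_i,h)$. Take a maximizer in (5) and replace $\bar\omega$ by $\min(\bar\omega,L^{1/4})$. This lowers the objective by at most $o(\lambda)=o(\Psi)$.

Choose the tiling with $\beta'=\beta$ and $\varpi:=\pi Ld/\Omega\in[L^{-1/2},2L^{-1/2})$. By (9), $d\to\infty$ and $L^2d=o(n)$. Let $\Pi_{\ell,L+1}$ project on the unused basis vectors of window $\ell$, and put $\omega_q=(q-2)_+\varpi$.

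On a window of size $n_\ell$, the form $|\nabla^\beta x|^2$ differs from its periodic version by a form of rank $\beta$. By interlacing, its $j$th eigenvalue is at least $[2\sin\{\pi(j-\beta-1)_+/(2n_\ell)\}]^{2\beta}$. On the range of $\Pi_{\ell q}$, the eigenvalues are therefore at least $(1-o(1))(\Omega\omega_q/n)^{2\beta}$. Summing over the windows and using Lemma 1(a),
$$\sum_\ell\sum_{q\le L+1}\omega_q^{2\beta}|\Pi_{\ell q}D|^2\le(1+o(1))|D|^2. \tag{20}$$

Let $t^\ell$ minimize $\sigma_i$ on $I_\ell$. Define $W$, for now without the upper bound in (7), by
$$w_{\ell1}=\lambda,\qquad w_{\ell q}=g(t^\ell,\omega_q)/\sigma_i^2(t^\ell)\quad(2\le q\le L+1).$$
Then $0\le w_{\ell q}\le\lambda$, and $w_{\ell,L+1}=0$ because $\omega_{L+1}>\bar\omega$. By (4) and $\lambda\sigma_i^2\le1$,
$$2w_{\ell q}-\sigma_i^2(t^\ell)w_{\ell q}^2\ge\lambda\{1-(\omega_q/\bar\omega)^{2\beta}\}\qquad(q\le L+1). \tag{21}$$

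We evaluate $2\hat S(W)-\hat V(W)$ by (18). Three kinds of terms need attention.

*Estimation errors.* By (17), $\sum_{\ell,q\le L}\big||P_{\ell q}\hat D|^2-|\Pi_{\ell q}D|^2\big|=o(|D|^2)$. By (6) and (9), $L^2\varepsilon_d=o(r^2)$. Together with Lemma 2(a), these errors contribute $o(\lambda|D|^2)$.

*Pooled noise.* We have $d\,H_{kk'}=r^2h\varpi/L$. For $q\ge3$, $g(t^\ell,\omega_q)\le g(t,\omega)$ on $I_\ell\times[\omega_{q-1},\omega_q]$. The terms with $q\le2$ contribute at most $Cr^2\bar h\lambda^2\varpi=o(\lambda r^2)$. Hence
$$\sum_{\ell,q}\sigma_i^2(t^\ell)w_{\ell q}^2\,d\,H_{kk'}(t^\ell)\le r^2\iint hg^2/\sigma_i^2+o(\lambda r^2).$$

*Penalty.* The vectors $\mathbf 1$ and $\bar\Pi\hat M$ are constant on windows, so $W$ multiplies them by $\lambda$. By (19) and Lemma 1(b),
$$|\langle\mathbf 1,\hat D\rangle|\le C\sqrt{n/L}\,|D|,\qquad |\langle\bar\Pi\hat M,\hat D\rangle|\le C\sqrt{m/L}\,|D|.$$
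The penalty is thus at most $CL^{-1/2}\lambda^2|D|^2$.

Combining these bounds with (20) and (21),
$$2\hat S(W)-\hat V(W)\ge|D|^2\Big\{\lambda(1-\bar\omega^{-2\beta})-\iint hg^2/\sigma_i^2-o(\lambda)\Big\}\ge(1-o(1))\Psi|D|^2 .$$
In particular, $\hat S(W)\ge\Psi|D|^2/3$. The weights of $W/\hat S(W)$ are then at most $C/r_0^2$, so this matrix is feasible. Its objective value is
$$\hat V/\hat S^2\le1/(2\hat S-\hat V)\le(1+o(1))/\Gamma_i .\qquad∎$$

We now complete the proof of Theorem 2. Work on $\mathcal E_i$, let $z_i=k$, and let $W$ be the modulator selected for the pair $k,k'$. By Lemma 4,
$$|v|\le\frac C{\sqrt\gamma},\qquad \frac{|\langle\mathbf 1,v\rangle|}{\sqrt n}+\frac{|\langle\bar\Pi\hat M,v\rangle|}{\sqrt m}\le\frac{C}{L^{1/4}\sqrt\gamma}. \tag{22}$$

First, $\varepsilon_d\sum w_{\ell q}=o(1)$. If $d/N$ exceeds a large constant, (18) gives $|\Pi_{\ell q}\hat D|^2\ge\varepsilon_d^2/C$. The Cauchy–Schwarz inequality then gives $\varepsilon_d\sum w_{\ell q}\le CL|v|=o(1)$. Otherwise, (7) gives $\varepsilon_d\sum w_{\ell q}\le CL^{5/2}/\gamma=o(1)$.

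From (18) and $\hat S(W)=1$ we now obtain
$$\sum w_{\ell q}|P_{\ell q}\hat D|^2=1+o(1),\qquad T=\langle X_i,v\rangle-\sum w_{\ell q}\langle\hat M,P_{\ell q}\hat D\rangle+o(1).$$
By (7), (17) and the Cauchy–Schwarz inequality,
$$\langle\theta_k,v\rangle=\sum w_{\ell q}\langle\theta_k,P_{\ell q}\hat D\rangle=\sum w_{\ell q}\langle\hat\theta_k,P_{\ell q}\hat D\rangle+O(L^{-1/4}),$$
and the same holds for $k'$. Therefore $\langle D,v\rangle=1+o(1)$ and
$$T=\tfrac12+\langle y_i,v\rangle+\kappa_i\langle\xi_i,v\rangle+o(1).$$

Write $\theta_k=\bar\Pi\hat M+(M-\bar\Pi\hat M)+D/2$. By (19) and (22), $|\langle\theta_k,v\rangle|\le CL^{-1/4}\sqrt{m/\gamma}+1$. Lemma 2(b) and (22) then give $\langle y_i,v\rangle=o(1)$.

It remains to treat the noise term. Apart from a factor $\kappa_i^2$, the objective $\hat V$ depends on curve $i$ only through $U_i^\circ$. So $v$ is a function of $\xi_i^\circ$ and the other curves. Conditioning on these and using Lemma 1(d), we can write $\langle\xi_i,v\rangle=\mu+\varsigma Z$, where $Z$ is standard normal and
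$$|\mu|\le C|\xi_i^\circ||v|/B,\qquad \varsigma^2\le v^T\Sigma_iv+C|v|^2/B .$$
On $\mathcal E_i$, Lemma 2(a) gives $|\xi_i^\circ|\le C\sqrt n\le CB$, so $\mu=o(1)$. Lemmas 2(a) and 4 give $\varsigma^2\le(1+o(1))/\Gamma_i$. Hence, on $\mathcal E_i$, the event $T\le0$ requires $|Z|\ge(1-o(1))\sqrt{\Gamma_i}/2$.

There are boundedly many pairs of classes. On $\mathcal E_i\cap\mathcal E_1$, Lemma 3 shows that the classes of runs $i$ and $1$ are matched correctly. Up to the single permutation fixed by run $1$, curve $i$ is therefore mislabeled with probability at most $e^{-(1-o(1))\Gamma_i/8}$. Since $\eta$ is at most twice the fraction of mislabeled curves, both claims follow. ∎

### Proof of Corollary 1

The functions $h_{kk'}$ decrease with $\rho$, so $\Gamma_i/\rho^2$ is nondecreasing in $\rho$. Let $\Gamma_i^*$ be the value at $\rho_*$. Then $\min\Gamma_i^*\le8\log N\le\max\Gamma_i^*$. By Proposition 1, $\gamma\asymp\log N$ at $\rho_*$. This gives (8), and it shows that (A4) and (6) hold at $(1\pm\delta)\rho_*$.

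At $(1+\delta)\rho_*$ we have $\Gamma_i\ge(1+\delta)^2\Gamma_i^*$. Theorem 2 eventually bounds the failure probability by $\exp(-\delta\min\Gamma_i^*/8)$, which tends to zero. At $(1-\delta)\rho_*$ we have $(1+\delta)\Gamma_i\le\Gamma_i^*$, so $\mathcal R\ge1$ in Theorem 1. ∎

### Proof of Proposition 2

Let $J=\lceil m^{1/(2\beta+1)}\rceil$ and
$$s_{1},s_2=\sqrt{1-\rho^2/4}\;\varphi_1\pm(\rho/2)\varphi_J .$$
For small $c_1$, (A1) holds and $m\rho^2\le J$. The coefficients $Z_{iq}=m^{-1/2}\sum_jY_{ij}\varphi_q(t_j)$, $1\le q<m$, are independent normal variables with unit variance. Up to scale and an additive constant, the risk estimate for truncation at $J'$ is $\sum_{q\le J'}(2-Z_{iq}^2)$.

If the minimizer is some $J'\ge J$, then $\sum_{q=2}^{J'}Z_{iq}^2\ge2(J'-1)$. The noncentrality of this sum is at most $J/4$, so the event has probability at most $Ce^{-J'/C}$. Summing over $J'$ and $i$, every curve is truncated below $J$ with probability $1-o(1)$.

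On this event the output equals that of the rule restricted to $J'<J$. The restricted rule uses only coefficients of index below $J$, and their law does not depend on the labels. ∎
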